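# Sharp Conditions for Separation by Kernel Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the score of a target density may grow before the kernel Stein discrepancy can fail to distinguish the target from other probability measures. The best previous result allows growth $\exp(C\sqrt{|x|})$. For the inverse multiquadric kernel with scale $c$, the exact limit is $\exp(O(e^{\pi|x|/c}))$. For the Gaussian kernel with bandwidth $\ell$, growth $\exp(|x|^2/\ell^2-\varepsilon|x|)$ is allowed, while $\exp(|x|^2/\ell^2-o(|x|))$ is not. For Matérn kernels, and for log-concave targets, there is no limit. Beyond the limits, we construct a smooth target that is not separated from a dense set of smooth alternatives. We also show that the normalised test statistic of a translation-invariant kernel diverges for every target and every i.i.d. alternative if and only if the kernel is characteristic. This last result requires no moment or growth assumption.

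## 1 Introduction

A goodness-of-fit test decides whether observations $Z_1,\dots,Z_n$ with law $q$ come from a target density $p$. The tests of Chwialkowski, Strathmann and Gretton (2016) and Liu, Lee and Jordan (2016) use only the score $\nabla\log p$. They estimate a discrepancy $S_p(q)$, obtained by applying a Stein operator to a reproducing kernel Hilbert space (RKHS), as in Oates et al. (2017).

These tests rest on *separation*: $S_p(q)=0$ only if $q=p$. Chwialkowski et al. (2016, Theorem 2.2) prove separation for $C_0$-universal kernels. They assume that $q$ has a differentiable positive density and satisfies two moment conditions, one being $\mathbb E_q|\nabla\log(p/q)|^2<\infty$. Since $q$ is unknown, the user cannot check these assumptions.

Gorham and Mackey (2017) removed the smoothness assumption on $q$ for distantly dissipative targets with Lipschitz score. The strongest results we know of are those of Barp, Simon-Gabriel, Girolami and Mackey (2024); see Liu, Mackey and Oates (2026) for a survey and Qu and Vemuri (2025) for manifolds. Barp et al. separate $p$ from every $q$ with $\mathbb E_q|\nabla\log p|<\infty$, and from densities satisfying an $L^2$ condition. They separate $p$ from *all* probability measures, and control tight convergence, when the kernel has a spectral density locally bounded away from zero and
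$$|\nabla\log p(x)|=O\big(e^{C\sqrt{|x|}}\big).$$
For faster growth they reweight the kernel according to the target. The displayed condition excludes Poisson regression and many models with a log-transformed scale parameter, whose scores grow exponentially.

Our main contribution is to replace this condition by the optimal one. We do so for the Gaussian, inverse multiquadric (IMQ) and Matérn kernels individually, and for the whole class of kernels in the result of Barp et al. The thresholds do not depend on the dimension, and they also give the optimal radial weight in the moment condition on $q$. Our second contribution is a separation theorem for the test statistic that places no condition on $q$ and no growth condition on $p$.

Several ideas come from earlier work. Barp et al. proved separation by finding rapidly decaying functions in the RKHS, and our positive results follow this strategy. We find the fastest possible decay and prove that decaying functions are necessary. The analytic tools are the uncertainty principles of Hardy (1933) and Ingham (1934), whose arguments we adapt. Karvonen (2021) used uncertainty principles to decide when an RKHS contains compactly supported functions, which is one step in Theorem 2.1(d). The radial test function in Theorem 2.3 is modelled on the one Gorham and Mackey (2017) used to enforce tightness.

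**Paper outline.** Section 2 defines the discrepancy and the test and states the results. Section 3 proves them, and Section 4 gives examples. Auxiliary lemmas are proved in the Appendix.

## 2 Separation: Discrepancy and Test

### 2.1 The Stein Discrepancy in an RKHS

A *target* is a positive $C^1$ probability density $p$ on $\mathbb R^d$. Its score is $s=\nabla\log p$, and its Fisher information is $I(p)=\mathbb E_p|s|^2$. The letter $q$ denotes any Borel probability measure. All kernels have the form
$$k(x,y)=\int e^{i\omega\cdot(x-y)}\Lambda(d\omega),\qquad 0<\int(1+|\omega|^2)\,\Lambda(d\omega)<\infty,$$
with $\Lambda$ a symmetric nonnegative measure. Functions in the RKHS $\mathcal F$ are then $C^1$ and bounded, with bounded gradient.

The kernel is *characteristic* when $\Lambda$ has full support (Sriperumbudur et al., 2010), as every $C_0$-universal kernel of this form does. We call it *standard* if $\Lambda$ has a density $\lambda$ that is bounded away from zero on every ball. Gaussian kernels, IMQ kernels and Matérn kernels of smoothness $\nu>1$ are standard.

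For $f\in\mathcal F^d$ put
$$T_pf=s\cdot f+\nabla\cdot f,\qquad \xi(x)=s(x)k(x,\cdot)+\nabla_xk(x,\cdot).$$
Then $T_pf(x)=\langle f,\xi(x)\rangle$. With $h_p(x,y)=\langle\xi(x),\xi(y)\rangle$, the discrepancy and its estimator are
$$S_p(q)=\sup\big\{|\mathbb E_qT_pf|:\ \|f\|\le1,\ \mathbb E_q(T_pf)_+<\infty\big\},\tag{1}$$
$$V_n=\frac1{n^2}\sum_{i,j=1}^nh_p(Z_i,Z_j)=\Big\|\frac1n\sum_{i=1}^n\xi(Z_i)\Big\|^2.$$
Definition (1) is that of Barp et al. It equals the original $\|\mathbb E_q\xi\|$ whenever $\mathbb E_q|s|<\infty$. We always have $S_p(p)=0$, by Lemma A.1.

An *envelope* is a continuous nondecreasing function $\theta:[0,\infty)\to[1,\infty)$. We call it **safe** for $k$ if every target has the following two properties.

- **(S1)** If $\mathbb E_q[|s(Z)|/\theta(|Z|)]<\infty$, then $S_p(q)=0$ if and only if $q=p$. For such $q\ne p$, every stationary ergodic sample with marginal $q$ has $\liminf_nV_n>0$ almost surely.
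- **(S2)** If $|s(x)|\le C\theta(|x|)$, then every tight sequence $(q_n)$ with $S_p(q_n)\to0$ converges weakly to $p$.

When $|s(x)|\le C\theta(|x|)$, property (S1) applies to every $q$.

We call $\theta$ **unsafe** for $k$ if there is a $C^\infty$ target with $I(p)<\infty$ and $|s(x)|\le C\theta(|x|)$ such that the following holds. Every probability density is an $L^1$ limit of positive $C^\infty$ densities $q\neq p$ satisfying
$$S_p(q)=0\qquad\text{and}\qquad \liminf_nV_n=0\ \text{ almost surely for i.i.d. samples from }q.\tag{2}$$
The second statement in (2) shows that the failure does not depend on the convention used in (1). It also contradicts (S2), since the empirical measures converge weakly to $q$.

**Theorem 2.1.** *Let $d\ge1$ and let $\theta$ be an envelope.*

*(a) Let $k(x,y)=(c^2+|x-y|^2)^{-\beta}$ with $c,\beta>0$. Then $\theta$ is safe if $\log\theta(r)=O(e^{\pi r/c})$, and unsafe otherwise.*

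*(b) Let $k(x,y)=\exp(-|x-y|^2/(2\ell^2))$, and write $\log\theta(r)=r^2/\ell^2-r\,\gamma(r)$ for $r>0$. Then $\theta$ is safe if $\liminf_{r\to\infty}\gamma(r)>0$, and unsafe if $\limsup_{r\to\infty}\gamma(r)\le0$.*

*(c) If $\int_1^\infty r^{-2}\log\theta(r)\,dr<\infty$, then $\theta$ is safe for every standard kernel. Otherwise it is unsafe for some standard kernel.*

*(d) Let $k$ be standard, with $\lambda$ a nonincreasing function of $r=|\omega|$. If $\int_1^\infty r^{-2}\log\lambda(r)\,dr>-\infty$, as for Matérn kernels, then every envelope is safe. Otherwise some envelope is unsafe.*

The growth condition of Barp et al. is the case $\log\theta(r)=C\sqrt r$ of (c). Parts (a), (c) and (d) are complete dichotomies. Part (b) leaves open only the envelopes with $\liminf\gamma\le0<\limsup\gamma$.

The thresholds are governed by the space
$$\mathcal F_\theta=\{f\in\mathcal F:\ \sup_x\theta(|x|)|f(x)|<\infty\}.$$
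For any radial nonincreasing spectral density, this space locates the threshold up to an arbitrarily small dilation.

**Proposition 2.2.** *Let $k$ be standard.*

*(a) If $\mathcal F_\theta=\{0\}$, then $\theta$ is unsafe.*

*(b) If $\mathcal F_\theta\ne\{0\}$ and $\lambda$ is radial and nonincreasing, then $r\mapsto\theta(tr)$ is safe for every $t\in(0,1)$.*

The targets constructed in (a) have oscillating scores, and the alternatives make $T_pf$ non-integrable. The next result removes the growth condition in two settings where this construction is impossible.

**Theorem 2.3.** *Let $k$ be standard.*

*(a) If $T_pf\in L^1(q)$ for all $f\in\mathcal F^d$, then $S_p(q)=0$ if and only if $q=p$.*

*(b) Suppose that $p$ is log-concave or, more generally, that*
$$|s(x)|\le\theta(|x|)\big(1+(-x\cdot s(x))_+\big)\tag{3}$$
*for an envelope with $\int_1^\infty r^{-2}\log\theta(r)\,dr<\infty$. Then the conclusions of (S1) hold for every $q$, and the conclusion of (S2) holds.*

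### 2.2 Testing Against All Alternatives

A test compares $nV_n$ with a threshold. For i.i.d. samples from a target with $I(p)<\infty$, the mean $\mathbb E[nV_n]=\mathbb E_ph_p(X,X)$ is finite and independent of $n$. Under an alternative, (2) shows that $nV_n$ need not grow linearly. Nevertheless, it always diverges.

**Theorem 2.4.** *If $k$ is characteristic, then for every target $p$, every probability measure $q\ne p$, and i.i.d. samples from $q$,*
$$nV_n\to\infty\quad\text{in probability}.$$
*If $k$ is not characteristic, there are a target with $I(p)<\infty$ and a $q\ne p$ for which $\mathbb E[nV_n]$ is bounded.*

Thus any threshold that is bounded in probability gives a test consistent against all alternatives. The wild bootstrap threshold need not be bounded. It is the conditional $(1-\alpha)$-quantile $c_n$ of $nB_n$, where
$$B_n=\frac1{n^2}\sum_{i,j=1}^nW_iW_jh_p(Z_i,Z_j)$$
and the $W_i$ are random signs, independent and uniform for i.i.d. data. We therefore introduce a deterministic cap $t_n$:

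1. Compute $nV_n$ and $c_n$.
2. Reject if $nV_n>\min(c_n,t_n)$.

**Proposition 2.5.** *(a) Let the data be i.i.d., $k$ characteristic, $I(p)<\infty$ and $t_n=t>0$. The power tends to one against every $q\ne p$. At each $n$, the cap increases the type I error by at most $\mathbb E_ph_p(X,X)/t$.*

*(b) Let $k$ be standard, and suppose that (3) holds as in Theorem 2.3, or that $|s(x)|\le C\theta(|x|)$ for a safe $\theta$. Let $t_n\to\infty$ with $t_n=o(n)$. For every stationary ergodic sample with marginal $q\ne p$, the test almost surely rejects for all large $n$. The cap does not change the asymptotic level, provided $nV_n$ is bounded in probability under the null.*

*(c) Without a cap, the test with $\alpha<1/2$ can be inconsistent, even for i.i.d. data, a standard normal target on $\mathbb R$ and an IMQ kernel.*

## 3 Proofs of the Main Results

### 3.1 The Stein Discrepancy in an RKHS

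In this subsection $k$ is standard. We write $f(x)=\int e^{i\omega\cdot x}\hat f(\omega)\,d\omega$. Then $\mathcal F$ consists of the real functions of this form with
$$\|f\|^2=\int|\hat f|^2/\lambda<\infty .$$
For complex $f$, this integral is finite exactly when the real and imaginary parts lie in $\mathcal F$. We extend $T_p$ linearly to complex functions, and write $e_j$ for the coordinate vectors.

A *window* is a function $w\in\mathcal F$ such that $\|we^{i\eta\cdot x}\|<\infty$ for every $\eta\in\mathbb R^d$. Every real $w$ with $\hat w\in C_c^\infty$ is a window.

**Lemma 3.1.** *Suppose that for every target $p$ and every $q\neq p$ with $\mathbb E_q[|s|/\theta]<\infty$, some $f\in\mathcal F_\theta^d$ has $\mathbb E_qT_pf\ne0$. Then $\theta$ is safe. This hypothesis holds if $\mathcal F_\theta$ contains a family of windows with no common zero.*

*Proof.* Normalise $\|f\|=1$. The function $T_pf$ is $q$-integrable, and
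$$S_p(q)\ge|\mathbb E_qT_pf|,\qquad \sqrt{V_n}\ge\Big|\frac1n\sum_iT_pf(Z_i)\Big|.$$
With the ergodic theorem, these inequalities give (S1).

Now let $|s|\le C\theta$, and suppose a subsequence of $(q_n)$ converges weakly to $q\ne p$. The corresponding $T_pf$ is bounded and continuous, so $S_p(q_n)\ge|\mathbb E_{q_n}T_pf|\to|\mathbb E_qT_pf|>0$ along that subsequence. Prokhorov's theorem gives (S2).

For the last claim, Lemma A.1(b) supplies an $f$ of the form $w\cos(\omega\cdot x)e_j$ or $w\sin(\omega\cdot x)e_j$. ∎

**Proof of Proposition 2.2(a).** We build a target for which a very small, distant mass can move $\mathbb E_q\xi$ arbitrarily close to any point of $\mathcal F^d$.

*Step 1: the target.* Let $\mathcal U=\{\pm e_1,\dots,\pm e_d\}$. Choose a locally finite set of distinct points $x_m$, with labels $u_m\in\mathcal U$, so that for every $x\in\mathbb R^d$ and $u\in\mathcal U$ some $m$ satisfies
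$$u_m=u,\qquad|x-x_m|\le1/\theta(|x|),\qquad\theta_m:=\theta(|x_m|)\ge\theta(|x|)/2.\tag{4}$$
It suffices to take, for each label, a fine enough finite net in each shell $n\le|x|\le n+1$.

Choose radii $\rho_m>0$ so small that the closed balls $B(x_m,\rho_m)$ are disjoint, that $\theta(|x|)\ge\theta_m/2$ on the $m$th ball, and that $\sum_m\rho_m\theta_m^2\le1$. Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le1$ and $\chi=1$ near $0$. Put
$$b(x)=\sum_m\theta_m\,u_m\cdot(x-x_m)\,\chi\Big(\frac{x-x_m}{\rho_m}\Big),\qquad p(x)\propto e^{b(x)-\sqrt{1+|x|^2}}.$$
Then $|b|\le1$, and $|\nabla b|\le C\theta_m$ on the $m$th ball. Hence $p$ is smooth, positive and bounded, $|s|\le C\theta$, and $I(p)\le C+C\sum_m\theta_m^2\rho_m^d<\infty$. Also $|s(x_m)-\theta_mu_m|\le1$.

We claim that
$$f\in\mathcal F^d\ \text{ and }\ \sup_xT_pf(x)<\infty\quad\Longrightarrow\quad f=0.\tag{5}$$
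Since $f$ and $\nabla\cdot f$ are bounded, evaluation at $x_m$ gives $u_m\cdot f(x_m)\le C/\theta_m$ for some $C>0$. Since $f$ is Lipschitz, (4) gives $u\cdot f(x)\le C'/\theta(|x|)$ for all $x$ and all $u\in\mathcal U$. Every component of $f$ therefore lies in $\mathcal F_\theta=\{0\}$.

*Step 2: distant perturbations.* For any $R,\varepsilon>0$, the convex set
$$\Big\{\int\xi\,\nu\,dx:\ \nu\in C_c^\infty(\{|x|>R\}),\ \nu\ge0,\ \int\nu\le\varepsilon\Big\}$$
is dense in $\mathcal F^d$. Otherwise the Hahn–Banach theorem gives $f\ne0$ and $C<\infty$ with $\int(T_pf)\nu\le C$ for all these $\nu$. Letting $\nu$ approach $\varepsilon\delta_x$ gives $T_pf(x)\le C/\varepsilon$ for $|x|>R$. As $T_pf$ is continuous, this contradicts (5).

*Step 3: the alternative.* Fix $\eta\in(0,1)$ and a positive smooth density $q_0$ with $\mathbb E_{q_0}|s|<\infty$. Such densities are $L^1$-dense, as one sees by mixing compactly supported smooth densities with $p$. Let $(y_j)$ be a dense sequence in the separable space $\mathcal F^d$, with $y_j=0$ for even $j$. Set $n_0=1$.

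Inductively, use Step 2 to choose $\nu_j\ge0$, supported in $\{|x|>j\}$ and of mass at most $\eta2^{-j}/n_{j-1}$, such that
$$\mu_j:=\int\xi\,(q_0+\nu_1+\dots+\nu_j)\,dx\quad\text{satisfies}\quad\|\mu_j-y_j\|\le1/j.$$
Let $q_j$ be the probability density proportional to $q_0+\nu_1+\dots+\nu_j$. Then $\mathbb E_{q_j}\|\xi\|<\infty$ and $\|\mathbb E_{q_j}\xi\|\le\|\mu_j\|$. By the law of large numbers in $\mathcal F^d$, we can choose $n_j>n_{j-1}$ so that the event
$$A_j=\big\{\sqrt{V_{n_j}}>\|\mu_j\|+1/j\big\}$$
has probability at most $2^{-j}$ under i.i.d. sampling from $q_j$.

Let $q\propto q_0+\sum_j\nu_j$. The sum is locally finite, so $q$ is smooth and positive, and $\|q-q_0\|_{L^1}\le2\eta$. The total variation distance between $q$ and $q_j$ is at most $\sum_{i>j}\int\nu_i\le2^{-j}/n_j$. Thus $A_j$ has probability at most $2^{1-j}$ under sampling from $q$. By Borel–Cantelli, almost surely $\sqrt{V_{n_j}}\le2/j$ for all large even $j$.

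Finally, every $f\ne0$ satisfies $2\mathbb E_q(T_pf)_+\ge\sup_j\langle f,\mu_j\rangle=\infty$. Only $f=0$ enters (1), so $S_p(q)=0$. Since $\mathbb E_p|T_pf|<\infty$ for all $f$, we also have $q\neq p$. ∎

**Proof of Proposition 2.2(b).** Take $0\ne f\in\mathcal F_\theta$. Let $g$ be its $d$th finite difference with step $e_1$, so that $\hat g=(e^{i\omega_1}-1)^d\hat f$ and $0\ne g\in\mathcal F$. Monotonicity and integrability give $\lambda(\omega)\le C|\omega|^{-d}$. Hence $|\hat g|^2\le C|\omega|^d|\hat f|^2/\lambda$ is locally integrable.

Fix $\tau\in(t,1)$ and put $w_a(x)=g(\tau(x-a))$ for $a\in\mathbb R^d$. Then
$$\|w_ae^{i\eta\cdot x}\|^2=\tau^{-d}\int\frac{|\hat g(v)|^2}{\lambda(\eta+\tau v)}\,dv.$$
The integral over any ball is finite. For $|v|\ge|\eta|/(1-\tau)$ we have $\lambda(\eta+\tau v)\ge\lambda(v)$, so the whole integral is finite. Thus the $w_a$ are windows, and they have no common zero. For large $|x|$,
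$$|w_a(x)|\le C/\theta(\tau|x-a|-d)\le C/\theta(t|x|).$$
Lemma 3.1 applies. ∎

For the negative statements of Theorem 2.1 it now suffices to show that $\mathcal F_\theta=\{0\}$. Dilating the target, kernel and data together multiplies $T_p$ by a constant. We may therefore take $c=\pi$ in (a) and $\ell=1$ in (b).

**Proof of Theorem 2.1(a).** The spectral density is a constant multiple of $|\omega|^{\beta-d/2}K_{\beta-d/2}(\pi|\omega|)$, where $K$ is the modified Bessel function. Hence
$$\lambda(\omega)\asymp|\omega|^{\beta-(d+1)/2}e^{-\pi|\omega|}\qquad(|\omega|\ge1).\tag{6}$$

*Safe envelopes.* Choose $A>0$ with $\log\theta(r)\le A\cosh r$ for all $r$. For $z\in\mathbb C^d$, write $z\cdot z=\sum_jz_j^2$ and define the entire functions
$$E(z)=\cosh\sqrt{z\cdot z}=\sum_{m\ge0}\frac{(z\cdot z)^m}{(2m)!},\qquad w(z)=e^{-z\cdot z-AE(z)}.$$
On $\mathbb R^d$ we have $0<w\le1/\theta$. If $z=x+iy$ and $\sqrt{z\cdot z}=a+ib$, then
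$$2b^2=|z\cdot z|-\operatorname{Re}(z\cdot z)\le2|y|^2.$$
On the tube $|y|\le\pi/2$ it follows that $\operatorname{Re}E=\cosh a\cos b\ge0$, so $|w(z)|\le Ce^{-|x|^2}$. By Cauchy's estimates, every derivative of $E$ is $O(e^{|z|})$. Every derivative of $w$ is therefore $O(e^{-|x|^2/2})$ on the tube.

In the integral for $\hat w(\omega)$, shift the contour to $y=-\frac\pi2\,\omega/|\omega|$ and integrate by parts. This gives
$$|\hat w(\omega)|\le C_N(1+|\omega|)^{-N}e^{-\pi|\omega|/2}\quad\text{for every }N.$$
Each translate of $\hat w$ obeys bounds of the same form. By (6), $w$ is a window, and Lemma 3.1 applies.

*Unsafe envelopes.* Suppose $e^{-r}\log\theta(r)$ is unbounded and $0\ne f\in\mathcal F_\theta$. Choose a smooth $\varphi$ supported in the unit ball with $f*\varphi\ne0$. By Cauchy–Schwarz and (6),
$$\int|\hat f\hat\varphi|\,e^{\pi|\omega|/2}\,d\omega\le\|f\|\Big(\int|\hat\varphi|^2\lambda\, e^{\pi|\omega|}\,d\omega\Big)^{1/2}<\infty.$$
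For a suitable unit vector $u$, the function $g(t)=(f*\varphi)(tu)$ is thus nonzero, and it extends to a bounded holomorphic function on $|\operatorname{Im}t|<\pi/2$. After multiplication by a constant, $|g|\le1$ on this strip, and $|g(t)|\le1/\theta(r)$ whenever $r\ge0$ and $t\ge r+1$.

For $0<\operatorname{Re}\tau<\pi$ we have $\operatorname{Re}\sin\tau>0$. Hence
$$G(\tau)=g(r+1+\log\sin\tau)$$
is holomorphic there, with $|G|\le1$. On the line $\operatorname{Re}\tau=\pi/2$, $\sin\tau$ is real and at least $1$, so $|G|\le1/\theta(r)$. Apply the three lines theorem on $\delta\le\operatorname{Re}\tau\le\pi/2$ and let $\delta\downarrow0$. This gives $|G(\tau)|\le\theta(r)^{-2\tau/\pi}$ for $\tau\in(0,\pi/2)$.

For real $t<r+1$, take $\tau=\arcsin(e^{t-r-1})\ge e^{t-r-1}$. Then
$$\log|g(t)|\le-\frac2\pi\,e^{t-1}\,e^{-r}\log\theta(r).$$
Let $r\to\infty$ along a sequence on which $e^{-r}\log\theta(r)\to\infty$. We obtain $g(t)=0$ for all real $t$, a contradiction. ∎

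**Proof of Theorem 2.1(b).** Here $\lambda$ is the standard normal density.

*Safe envelopes.* For some $\varepsilon>0$ we have $\theta(r)\le Ce^{r^2-\varepsilon r}$. For real $\varphi\in C_c^\infty(\{|t|<\varepsilon\})$ put
$$f_\varphi(x)=\int e^{-|x|^2+t\cdot x}\varphi(t)\,dt=\int e^{-|x-t/2|^2}e^{|t|^2/4}\varphi(t)\,dt.$$
The first expression shows that $\theta f_\varphi$ is bounded. The second shows that $\hat f_\varphi$ is $e^{-|\omega|^2/4}$ times a Schwartz function. Thus $f_\varphi\in\mathcal F_\theta$.

Let $\mathbb E_q[|s|/\theta]<\infty$. By dominated convergence,
$$M_j(t)=\mathbb E_qT_p\big(e^{-|x|^2+t\cdot x}e_j\big)$$
is holomorphic on $\{t\in\mathbb C^d:|\operatorname{Re}t|<\varepsilon\}$. By Fubini's theorem, $\mathbb E_qT_p(f_\varphi e_j)=\int M_j\varphi$. If these expectations all vanish, each $M_j$ vanishes on a real ball, hence on its whole domain, which contains $i\mathbb R^d$. Lemma A.1(b), with $w=e^{-|x|^2}$, then gives $q=p$. This verifies the hypothesis of Lemma 3.1.

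*Unsafe envelopes.* We adapt Hardy's argument. Let $f\in\mathcal F_\theta$ and let $u$ be a unit vector. For $z=x+iy\in\mathbb C$, Cauchy–Schwarz shows that $f(zu)$ is entire with $|f(zu)|\le\|f\|e^{y^2}$. Hence $g(z)=e^{z^2}f(zu)$ satisfies
$$|g(x+iy)|\le\|f\|e^{x^2},\qquad |g(x)|\le C_\varepsilon e^{\varepsilon|x|}\quad\text{for every }\varepsilon>0.$$

For $\delta>0$, consider $g(z)e^{-\varepsilon z+i\delta z^2}$ in the first quadrant. Its modulus is at most $\|f\|e^{x^2-2\delta xy}$, and so at most $\|f\|$ where $x\le2\delta y$. It is at most $C_\varepsilon$ on the positive real axis. The remaining sector has opening less than $\pi/2$ and the function has order at most two. By the Phragmén–Lindelöf principle, it is bounded there by $\max(C_\varepsilon,\|f\|)$.

Let $\delta\downarrow0$ and use $g(\bar z)=\overline{g(z)}$. It follows that $g(z)e^{-\varepsilon z}$ is bounded on the right half-plane. It is therefore bounded by its supremum on the imaginary axis, which is at most $\|f\|$. Letting $\varepsilon\downarrow0$, and repeating the argument with $-u$, gives $|g|\le\|f\|$ on $\mathbb C$.

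By Liouville's theorem, $f=f(0)e^{-|\cdot|^2}$. For this function $|\hat f|^2/\lambda$ is constant, so $\|f\|<\infty$ forces $f=0$. ∎

Parts (c) and (d) use the following classical fact (Koosis, 1988, Chapter III). If $F\not\equiv0$ is the Fourier transform of a compactly supported finite complex measure on $\mathbb R$, then
$$\int_1^\infty t^{-2}\log|F(t)|\,dt>-\infty.\tag{7}$$

**Proof of Theorem 2.1(c).** If the integral converges, Lemma A.2 with $\psi=\log\theta$ gives a positive window in $\mathcal F_\theta$, and Lemma 3.1 applies.

Suppose it diverges. Let $\mathcal H$ be a Gaussian RKHS with spectral density $\lambda_0$, and set
$$\mathcal K=\{f\in\mathcal H:\|f\|_{\mathcal H}\le1,\ \theta|f|\le1\},\qquad N_m(f)=\int_{|\omega|\ge m}|\hat f|^2/\lambda_0 .$$
The set $\mathcal K$ is weakly closed, and each $N_m$ is weakly lower semicontinuous. If $0\ne f\in\mathcal K$ and $N_m(f)=0$, a nonzero restriction $F(t)=f(tu)$ would contradict (7). Lemma A.3 therefore supplies numbers $\delta_m>0$.

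Choose a continuous nondecreasing $\rho\ge1$ with $\rho(m)\ge m/\delta_m$. The density $\lambda(\omega)=\lambda_0(\omega)/\rho(|\omega|)$ defines a standard kernel with $\mathcal F\subset\mathcal H$. Any nonzero $f\in\mathcal F_\theta$ can be scaled into $\mathcal K$, and then $\|f\|^2\ge\rho(m)N_m(f)\ge m$ for all large $m$. Hence $\mathcal F_\theta=\{0\}$. ∎

**Proof of Theorem 2.1(d).** Suppose the integral is finite. Take $w$ from Lemma A.2 with $\psi(r)=\log_+(1/\lambda(2r))$, and define $b$ by $\hat b=w$. Then $b$ is real and compactly supported, and $b(0)>0$. For $|\omega|\ge2|\eta|$,
$$w(\omega-\eta)\le Ce^{-\psi(|\omega|/2)}\le C\lambda(\omega).$$
Thus $\int w(\omega-\eta)^2/\lambda(\omega)\,d\omega<\infty$ for every $\eta$. The translates of $b$ are windows with no common zero, and they belong to every $\mathcal F_\theta$. Lemma 3.1 applies.

Suppose the integral is $-\infty$. Then $\mathcal F$ contains no nonzero compactly supported function. Indeed, for such an $f$, polar coordinates give a direction $u$ for which $F(t)=\hat f(tu)$ is nonzero and $\int_1^\infty|F|^2/\lambda<\infty$. The inequality
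$$\log(1/\lambda)\le|F|^2/\lambda-2\log|F|$$
and (7) would then make the integral finite.

Apply Lemma A.3 to the unit ball of $\mathcal F$, with $N_m(f)=\sup_{|x|\ge m}|f(x)|$. Any envelope with $\theta(m)\ge m/\delta_m$ has $\mathcal F_\theta=\{0\}$. ∎

**Proof of Theorem 2.3.** (a) Take $w$ from Lemma A.2 with $\psi=0$. Integrability of $T_p(we_j)$ for each $j$ gives $\mathbb E_q|ws|<\infty$. Since $w$ is a positive window, $S_p(q)=0$ implies $q=p$ by Lemma A.1(b).

(b) First let $p$ be log-concave. Then $\Phi=-\log p$ is convex and bounded below. When $s(x)\ne0$, the tangent inequality $\Phi(y)\ge\Phi(x)-s(x)\cdot(y-x)$ at $y=-s(x)/|s(x)|$ gives
$$|s(x)|\le-x\cdot s(x)+\max_{|y|=1}\Phi(y)-\inf\Phi.$$
So (3) holds with a constant envelope.

Now assume (3), and write $a(x)=(-x\cdot s(x))_+$. Take $w$ from Lemma A.2 with $\psi=\log\theta$, so that $(1+|x|)\theta w\to0$ at infinity. The field $f_0(x)=-xw(x)$ lies in $\mathcal F^d$, because $\hat f_0\in C_c^\infty$. Where $x\cdot s>0$, condition (3) gives $|s|\le\theta$. Therefore $T_pf_0\ge wa-C$ everywhere. In particular, $-f_0/\|f_0\|$ enters (1) for every probability measure $q'$, and
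$$\mathbb E_{q'}[wa]\le C+\|f_0\|S_p(q').$$

Suppose $q_n\to q$ weakly and $S_p(q_n)\to0$. After discarding finitely many terms, $\sup_n\mathbb E_{q_n}[wa]<\infty$. Since $w^2|s|\le(\theta w)(w+wa)$ and $\theta w\to0$ at infinity, the continuous function $w^2|s|$ is uniformly integrable under $(q_n)$. Hence $\mathbb E_q[w^2|s|]<\infty$. As $w^2$ is a window,
$$\mathbb E_qT_p(w^2e^{i\omega\cdot x}e_j)=\lim_n\mathbb E_{q_n}T_p(w^2e^{i\omega\cdot x}e_j)=0 .$$
Lemma A.1(b) gives $q=p$.

Prokhorov's theorem now gives the conclusion of (S2), and constant sequences give separation. Empirical measures of a stationary ergodic sample converge weakly to $q$ almost surely, so applying the result to their subsequences gives the claim about $V_n$. ∎

### 3.2 Testing Against All Alternatives

**Proof of Theorem 2.4.** The spectral representation of $k$ gives
$$h_p(x,x)=\Lambda(\mathbb R^d)|s(x)|^2+\int|\omega|^2\,\Lambda(d\omega).$$
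When $\mathbb E_q|s|<\infty$, it also gives, by Fubini's theorem,
$$\|\mathbb E_q\xi\|^2=\int\big|\mathbb E_q[(s(Z)+i\omega)e^{i\omega\cdot Z}]\big|^2\Lambda(d\omega).\tag{8}$$

Let $k$ be characteristic, and suppose $nV_n$ does not tend to infinity in probability. Lemma A.4, with $Y_i=\xi(Z_i)$, yields $\mathbb E_q|s|^2<\infty$ and $\mathbb E_q\xi=0$. The integrand in (8) is continuous and $\Lambda$ has full support, so the integrand vanishes everywhere. Lemma A.1(b), with $w=1$, gives $q=p$.

Now let $k$ be non-characteristic, and write $x=(x_1,x')$. After a rotation, there are $a>\delta>0$ such that $\Lambda$ gives no mass to
$$O=\{\omega:\ \big||\omega_1|-a\big|<\delta,\ |\omega'|<\delta\}.$$
Let $g$ be a nonzero real Schwartz function on $\mathbb R$ with $\hat g$ supported in $\{||\omega_1|-a|<\delta\}$, and let $p_1$ be the Cauchy density. By Lemma A.2 and a dilation, there is a positive density $p_2$ on $\mathbb R^{d-1}$ with finite Fisher information and with $\hat p_2$ supported in $\{|\omega'|<\delta\}$. Omit $p_2$ if $d=1$.

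Put $p(x)=p_1(x_1)p_2(x')$ and $r(t)=A+\int_0^tg/p_1$. For large $A$, the function $r$ is positive, bounded and nonconstant. The density $q\propto r(x_1)p(x)$ thus differs from $p$ and has $\mathbb E_q|s|^2<\infty$. Moreover, $sq-\nabla q$ is a constant multiple of $g(x_1)p_2(x')e_1$. Integration by parts shows that the integrand in (8) vanishes outside $O$. Therefore $\mathbb E_q\xi=0$, and $\mathbb E[nV_n]=\mathbb E_qh_p(Z,Z)<\infty$. ∎

**Proof of Proposition 2.5.** The capped test rejects exactly when the uncapped test rejects or $nV_n>t_n$. Part (a) follows from Theorem 2.4 and Markov's inequality. In (b), $\liminf V_n>0$ almost surely under the alternative, while $\mathbb P(nV_n>t_n)\to0$ under the null.

For (c), let $k(x,y)=\kappa(x-y)$ with $\kappa(t)=(1+t^2)^{-1/2}$. For the standard normal target,
$$h_p(x,y)=xy\,\kappa(x-y)+(x-y)\kappa'(x-y)-\kappa''(x-y)=xy\,\kappa(x-y)+O(1).$$
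Set $R_0=1$, and for $j\ge1$ set $n_j=(j+2)!$ and $R_j=2jn_j^2R_{j-1}^2$. Let $q$ put mass $1/n_j$ at each of $\pm R_j$ for $j\ge1$, and its remaining mass at $0$.

Take $n=n_j$. With probability tending to $e^{-2}$, one observation equals $R_j$, one equals $-R_j$, and all the others lie in $[-R_{j-1},R_{j-1}]$. For large $j$ we have $h_p(R_j,-R_j)\le-R_j/3$, and on this event every other off-diagonal term is $O(R_{j-1}^2)$. If the two extreme observations receive opposite signs, then for large $j$,
$$n^2(B_n-V_n)=\sum_{i\ne l}(W_iW_l-1)h_p(Z_i,Z_l)\ge\tfrac43R_j-O(n_j^2R_{j-1}^2)>0 .$$
Opposite signs have probability $1/2>\alpha$, so $c_n>nV_n$ on this event. The lower limit of the power is at most $1-e^{-2}$. ∎

## 4 Examples

Both targets below violate the root-exponential growth condition.

**Poisson regression.** With a standard normal prior, counts $y_i$ and nonzero covariates $a_i$,
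$$\log p(x)=\sum_i\big(y_i\,a_i\cdot x-e^{a_i\cdot x}\big)-|x|^2/2+\text{const}.$$
The score grows exponentially, but $p$ is log-concave. By Theorem 2.3, every standard kernel separates $p$ from all other probability measures. By Proposition 2.5(b), the capped test eventually detects any stationary ergodic sampler with the wrong marginal law.

**Neal's funnel.** For $x=(v,y)\in\mathbb R\times\mathbb R^{d-1}$ with $d\ge2$, the hierarchical model of Neal (2003) has
$$\log p(x)=-v^2/18-(d-1)v/2-e^{-v}|y|^2/2+\text{const}.$$
This target is not log-concave, and $|s(x)|\le Ce^{2|x|}$. By Theorem 2.1, the envelope $e^{2r}$ is safe for the Gaussian, IMQ and Matérn kernels at every bandwidth. The same conclusions therefore hold for these kernels. Part (c) shows that they could not follow from this growth bound and standardness of the kernel alone.

## Appendix: Auxiliary Proofs

These lemmas use classical arguments. We prove them in the forms needed above.

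**Lemma A.1.** *(a) $S_p(p)=0$ for every target.*

*(b) Let $\mathcal W$ be a family of real bounded $C^1$ functions with bounded gradients and no common zero. Suppose that $\mathbb E_q|ws|<\infty$ and $\mathbb E_qT_p(we^{i\omega\cdot x}e_j)=0$ for all $w\in\mathcal W$, $\omega\in\mathbb R^d$ and $j$. Then $q=p$.*

*Proof.* (a) Take smooth compactly supported cutoffs $0\le\chi_R\uparrow1$ with $|\nabla\chi_R|\le C/R$. Since $pT_pf=\nabla\cdot(pf)$,
$$\mathbb E_p[\chi_RT_pf]=-\mathbb E_p[f\cdot\nabla\chi_R]\to0.$$
If $\mathbb E_p(T_pf)_+<\infty$, monotone convergence for the positive and negative parts gives $\mathbb E_pT_pf=0$.

(b) The functional
$$L(g)=\mathbb E_qT_p(wge_j)=\mathbb E_q[(ws_j+\partial_jw)g+w\,\partial_jg]$$
is continuous for the norm $\sup|g|+\sup|\nabla g|$, and it vanishes at every $e^{i\omega\cdot x}$. By Fourier inversion and Fubini's theorem it vanishes on $C_c^\infty$, and by mollification on $C_c^1$.

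For $\varphi\in C_c^\infty(\{w\ne0\})$, take $g=\varphi/(wp)$. This gives $\mathbb E_q[\partial_j\varphi/p]=0$. A partition of unity extends the identity to all $\varphi\in C_c^\infty(\mathbb R^d)$. The locally finite measure $q/p$ thus has zero distributional gradient, so it is a multiple of Lebesgue measure. Normalisation gives $q=p$. ∎

**Lemma A.2** (after Ingham). *Let $\psi\ge0$ be nondecreasing with $\int_1^\infty r^{-2}\psi(r)\,dr<\infty$. There is an even function $w$ with $\hat w\in C_c^\infty(\mathbb R^d)$ such that*
$$0<w(x)\le Ce^{-\psi(|x|)-\sqrt{|x|}},\qquad\int|\nabla w|^2/w<\infty.$$

*Proof.* Put $\Psi(r)=\psi(r)+\sqrt r$ and $N_n=\lceil\Psi(2^{n+1})\rceil$. Monotonicity gives $\sum_{n\ge0}N_n2^{-n}<\infty$. Hence
$$u(t)=\prod_{n\ge0}\Big(\frac{\sin(3\cdot2^{-n}t)}{3\cdot2^{-n}t}\Big)^{N_n}$$
is the characteristic function of a bounded sum of independent uniform variables. For $2^n\le|t|<2^{n+1}$, the $n$th factor gives $|u(t)|\le3^{-N_n}\le e^{-\Psi(|t|)}$.

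Let $U(x)=\prod_ju(\sqrt d\,x_j)$. Then $|U(x)|\le e^{-\Psi(|x|)}$ for $|x|\ge1$. The transform $\hat U$ has compact support, and it is smooth because $U$ decays rapidly. Set
$$w(x)=\int_1^2U(ax)^2\,da.$$
This is positive, since $a\mapsto U(ax)$ is real analytic and equals $1$ at $0$. The decay bound and $\hat w\in C_c^\infty$ follow from the corresponding properties of $U$. By Cauchy–Schwarz, $|\nabla w|^2/w\le4\int_1^2a^2|\nabla U(ax)|^2da$, which is integrable in $x$. ∎

**Lemma A.3.** *Let $\mathcal K$ be a weakly closed subset of the unit ball of a separable Hilbert space. Let $N_1,N_2,\dots$ be weakly lower semicontinuous real functions that are positive on $\mathcal K\setminus\{0\}$. There are $\delta_m>0$ such that each nonzero $f\in\mathcal K$ satisfies $N_m(f)\ge\delta_m$ for all sufficiently large $m$.*

*Proof.* Let $(b_i)$ be an orthonormal basis. The set $\mathcal K_m=\{f\in\mathcal K:\max_{i\le m}|\langle f,b_i\rangle|\ge1/m\}$ is weakly compact and omits $0$. So $N_m$ has a positive lower bound $\delta_m$ on it. Each nonzero $f\in\mathcal K$ lies in $\mathcal K_m$ for all large $m$. ∎

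**Lemma A.4.** *Let $Y_i$ be i.i.d. in a separable Hilbert space, and let $\Sigma_n=Y_1+\dots+Y_n$. If $\|\Sigma_n\|^2/n$ does not tend to infinity in probability, then $\mathbb E\|Y_1\|^2<\infty$ and $\mathbb EY_1=0$.*

*Proof.* We symmetrise, as in the converse of the central limit theorem. There are $M,\delta>0$ with $\mathbb P(\|\Sigma_n\|^2\le Mn)\ge\delta$ for infinitely many $n$. Let primes denote independent copies, and put $D=Y_1-Y_1'$. Let $\Pi$ give the first $m$ coordinates in an orthonormal basis, and set
$$\phi(t)=\mathbb E\cos(t\cdot\Pi D)=|\mathbb Ee^{it\cdot\Pi Y_1}|^2\in[0,1].$$
For $G\sim\mathcal N(0,I_m)$ and the above values of $n$,
$$\delta^2e^{-2M}\le\mathbb Ee^{-|\Pi(\Sigma_n-\Sigma_n')|^2/(2n)}=\mathbb E\,\phi(G/\sqrt n)^n\le\mathbb Ee^{-n(1-\phi(G/\sqrt n))}.$$

For $A>0$, let $\Gamma=\mathbb E[\Pi D(\Pi D)^\top\mathbf 1\{\|D\|\le A\}]$. Fatou's lemma gives $\liminf_nn(1-\phi(t/\sqrt n))\ge t^\top\Gamma t/2$. By the reverse Fatou lemma,
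$$\delta^2e^{-2M}\le\mathbb Ee^{-G^\top\Gamma G/2}=\det(I_m+\Gamma)^{-1/2}\le(1+\operatorname{tr}\Gamma)^{-1/2}.$$
Letting $A$ and $m$ increase shows that $\mathbb E\|D\|^2<\infty$. By Fubini's theorem, $\mathbb E\|Y_1-y\|^2<\infty$ for some $y$, so $\mathbb E\|Y_1\|^2<\infty$. If $\mathbb EY_1\ne0$, the law of large numbers would give $\|\Sigma_n\|^2/n\to\infty$. Hence $\mathbb EY_1=0$. ∎
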